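# WHICH MARGINAL, PARTIAL AND CONDITIONAL CENTRAL SUBSPACES CAN OCCUR TOGETHER?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a categorical predictor $W$ is dropped from the regression of $Y$ on $(X,W)$, the resulting central subspace is known to lie in the sum of the partial central subspace and the central subspace of $W$ on $X$. We determine how far this containment can be improved when $X$ has a positive density on $\mathbb R^p$ in every subpopulation. Suppose that the predictors are normal within subpopulations, or that the conditional distribution functions of the response are not nonconstant trigonometric polynomials along lines. Then the containment can be replaced by a system of identities. These are the only constraints, provided three levels in which $Y$ is independent of $X$ may be added. Without either supposition, we find the exact number of levels needed to realize each triple of subspaces. Two further results concern noncategorical $W$ in a normal model, and the sample size needed to detect the constraints in a probit example.

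*AMS subject classifications.* Primary 62G08; secondary 62H05, 39B22.

*Key words and phrases.* Central subspace, Levi-Civita equation, omitted variable, partial dimension reduction, regression mixture.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by its projection on the *central subspace*, the smallest subspace that retains all the information in $X$ about a response $Y$ [Cook (1998)]. Chiaromonte, Cook and Li (2002), hereafter CCL, brought into this theory a categorical predictor $W$ with $C$ levels. Several central subspaces are then in play:

- the *marginal* subspace $\mathcal M=\mathcal S_{Y|X}$, which ignores $W$;
- the *conditional* subspaces $\mathcal S_w$, for $Y$ on $X$ within the subpopulation $W=w$;
- the *partial* subspace $\mathcal P=\mathcal S^{(W)}_{Y|X}$, which CCL showed to equal $\mathcal S_1+\cdots+\mathcal S_C$;
- the *joining* subspace $\mathcal J=\mathcal S_{W|X}$.

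Building on Cook and Critchley (2000), CCL obtained in their equations (9) and (10)

$$
\mathcal M\subseteq \mathcal J+\mathcal P, \tag{1}
$$

and reported the expectation that equality is typical. Hung, Liu and Lu (2016) identified the right side with the central subspace of $(Y,W)$ on $X$ and used it to confine the search for $\mathcal M$; see also Wen (2007). To our knowledge, (1) is still the strongest general relation available.

When $W$ is continuous, $\mathcal M$ can be a new direction inside the sum. With independent standard normal $X_1,X_2,\varepsilon_1,\varepsilon_2$, take

$$
W=X_1+\varepsilon_1,\qquad Y=X_2+W+\varepsilon_2, \tag{2}
$$

as in the first example of Hung, Liu and Lu (2016). Then $\mathcal J$ and $\mathcal P$ are the coordinate axes and $\mathcal M$ is the diagonal. This is the usual omitted variable formula, and we say that the marginal regression *blends* the two directions.

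In this article we show that categorical predictors behave quite differently. We assume that $X$ has full support in each subpopulation. Under either of two regularity conditions, one of which holds for all normal subpopulations and places no restriction on the response,

$$
\mathcal M=(\mathcal M\cap\mathcal J)+\sum_{w=1}^C(\mathcal M\cap\mathcal S_w).
$$

Thus $\mathcal M$ has a basis in which every vector already belongs to $\mathcal J$ or to a single subpopulation. Each $\mathcal S_w$ obeys a companion identity, and a construction with three extra levels shows that this system of identities is complete.

Without regularity, blending is possible, but it costs levels. We give the exact minimum number of levels for every triple satisfying (1). For instance, if $\mathcal M,\mathcal J,\mathcal P$ are $k$-dimensional and meet pairwise only at the origin, that number is $2k+1$.

The arguments have classical relatives. When $W$ is independent of $X$, the identities follow from the differencing argument used for sums of ridge functions [Diaconis and Shahshahani (1984), Pinkus (2015)]. The count of levels uses the translation-invariance argument for the equation $f(s+t)=\sum_w a_w(s)b_w(t)$ of Levi-Civita (1913). Almira and Shulman (2017) extend that equation to several ridge functions with constant coefficients. In our problem each subpopulation has both its own subspace and its own unknown weight function, which we handle by a counting argument.

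Section 2 fixes the setting. Section 3 gives the identities, their converse and a condition for equality in (1). Section 4 counts levels. Section 5 considers general $W$ and finite samples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Marginal, partial and conditional subspaces

The response is real valued. Except in Section 5.1, $W$ takes the values $1,\dots,C$, each with positive probability. We assume *full support*: in every subpopulation, $X$ has a Lebesgue density that is positive almost everywhere on $\mathbb R^p$. No smoothness is assumed. Put

$$
a_w(x)=\Pr(W=w\mid X=x),\qquad F_w(y|x)=\Pr(Y\le y\mid X=x,W=w),
$$

and $F_0(y|x)=\Pr(Y\le y\mid X=x)$. Almost everywhere, $a_w>0$ and

$$
F_0(y|x)=\sum_{w=1}^C a_w(x)F_w(y|x). \tag{3}
$$

Write $\Pi_{\mathcal S}$ for the orthogonal projection on $\mathcal S$. Given a family of bounded measurable functions on $\mathbb R^p$, consider the directions along which all of them have distributional derivative zero. We call the orthogonal complement of this set the *space* of the family. It is the smallest $\mathcal S$ such that each member is almost everywhere a function of $\Pi_{\mathcal S}x$.

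Under full support, all the central subspaces therefore exist. Writing $\mathcal S_0=\mathcal M$, each $\mathcal S_j$ is the space of $\{F_j(y|\cdot):y\text{ rational}\}$, and $\mathcal J$ is the space of $\{a_w\}$. We always use versions that are exactly functions of the corresponding projections.

The number of blended directions in a triple is

$$
k=\dim\mathcal M-\dim\{(\mathcal M\cap\mathcal J)+(\mathcal M\cap\mathcal P)\}. \tag{4}
$$

In (2), $k=1$.

## 3. Attainable configurations

A *trigonometric polynomial* is a finite sum $\sum_\xi c_\xi e^{\mathrm i\xi t}$ with real frequencies $\xi$. Functions of $t$ that agree almost everywhere are identified. We call a regression *regular* if it satisfies at least one of the following conditions.

(a) For all $j=0,\dots,C$, $y\in\mathbb R$ and $h\in\mathbb R^p$, the set of $x$ for which $t\mapsto F_j(y|x+th)$ is a nonconstant trigonometric polynomial has measure zero.

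(b) Each log odds $\log(a_w/a_1)$ is a polynomial in $x$ of degree at most two.

Condition (a) holds whenever the $a_w$ and $F_w(y|\cdot)$ have limits along lines. Condition (b) concerns the predictors alone. It covers randomized experiments, multinomial logit models for $W$, and normal subpopulations with arbitrary means and nonsingular covariance matrices.

### 3.1. A complete set of relations

**PROPOSITION 3.1.** *In a regular regression with full support,*

$$
\mathcal S_j=(\mathcal S_j\cap\mathcal J)+\sum_{0\le l\le C,\ l\ne j}(\mathcal S_j\cap\mathcal S_l),\qquad j=0,1,\dots,C. \tag{5}
$$

*Under full support alone, if $h$ is orthogonal to the right side of (5), then for each $y$ and almost every $x$ the function $t\mapsto F_j(y|x+th)$ is a trigonometric polynomial.*

The case $j=0$ has a direct interpretation. If a regular regression has marginal structural dimension one, then its marginal direction lies in $\mathcal J$ or in one of the $\mathcal S_w$. A method applied to the pooled data may return some other compromise among these spaces, but that direction cannot be sufficient. If $\mathcal J$ and all the $\mathcal S_w$ are lines, (1) generally leaves a continuum of candidates for $\mathcal M$, whereas (5) leaves only the spans of subsets of these lines.

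The next result is the converse.

**PROPOSITION 3.2.** *Let $\mathcal J,\mathcal S_0,\dots,\mathcal S_m$, with $m\ge1$, be subspaces of $\mathbb R^p$ satisfying (5) with $m$ in place of $C$. There is a regular regression with full support, $X\sim N(0,I_p)$, binary $Y$ and $m+3$ levels, whose marginal subspace is $\mathcal S_0$, whose joining subspace is $\mathcal J$, and whose conditional subspaces are $\mathcal S_1,\dots,\mathcal S_m,\{0\},\{0\},\{0\}$. If $\mathcal J=\{0\}$, the three extra levels can be omitted.*

Zero subspaces have no effect on (5). Hence (5) is necessary and sufficient for a list to consist of the marginal, joining and nonzero conditional subspaces of some regular regression with full support.

### 3.2. Equality in the containment

The identities with $j\ge1$ also force directions *into* $\mathcal M$. This leads to a geometric condition under which the expectation of Cook and Critchley is correct.

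**PROPOSITION 3.3.** *In a regular regression with full support, suppose that every $\mathcal S_w$ is nonzero and that any two of $\mathcal J,\mathcal S_1,\dots,\mathcal S_C$ meet only at the origin. Then $\mathcal M=\mathcal J+\mathcal P$.*

The spaces need not be linearly independent. With normal subpopulations, no choice of link functions having these subspaces can produce a cancellation.

## 4. The number of levels

Regularity cannot be removed from (5). Let $p=2$ and $C=3$, and take a binary response with

$$
a_w(x)=\tfrac13+\tfrac16\cos(x_1-2\pi w/3),\qquad
\Pr(Y=1\mid x,w)=\tfrac12+\tfrac12\cos(x_2+2\pi w/3).
$$

Then $\Pr(Y=1\mid x)=\frac12+\frac18\cos(x_1+x_2)$, which reproduces the three lines of (2).

We now allow all regressions with full support and ask how many levels a given triple requires. For a triple satisfying (1), with $k$ as in (4), put

$$
\rho=\begin{cases}1,&\mathcal M\subseteq\mathcal P,\\ \max(2,\,2k+1),&\text{otherwise.}\end{cases}
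$$

Let $e_J=1$ if $\mathcal J\not\subseteq\mathcal M+\mathcal P$, and let $e_P=1$ if $\mathcal P\not\subseteq\mathcal M+\mathcal J$. Otherwise these indicators are zero. Define

$$
C^*=\begin{cases}
\rho+e_J+e_P,&\mathcal J\cap\mathcal P=\{0\},\\
\max(2,\ \rho+e_J,\ \rho+e_P),&\mathcal J\cap\mathcal P\ne\{0\},\ \ \mathcal M\cap\mathcal J\cap\mathcal P=\{0\},\\
2+\min(k,1),&\mathcal M\cap\mathcal J\cap\mathcal P\ne\{0\}.
\end{cases} \tag{6}
$$

**PROPOSITION 4.1.** *Subspaces $\mathcal M,\mathcal J,\mathcal P$ of $\mathbb R^p$ are the marginal, joining and partial central subspaces of a regression with full support and $C$ levels if and only if (1) holds and $C\ge C^*$. In that case one can take $X\sim N(0,I_p)$ and $Y$ binary.*

This is the best possible form of (1) for each $C$. When the three spaces share no direction, $k\le(C-1)/2$. A single shared direction changes the answer, since three levels then allow any $k$. The shared coordinate can act as a switch that assigns the same levels to different directions in different regions.

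**COROLLARY 4.2.** *Assume full support and $C=2$. Then $\mathcal M=(\mathcal M\cap\mathcal J)+(\mathcal M\cap\mathcal P)$. If also $\mathcal J\ne\{0\}$ and $\mathcal J\cap\mathcal P=\{0\}$, then $\mathcal M=\mathcal J+\mathcal P$ unless $Y$ and $W$ are independent given $X$.*

### 4.1. Illustration: the lean body mass regression

CCL regressed lean body mass on five quantitative predictors and gender. They estimated the partial dimension as one and the marginal dimension as two, and suggested the joining subspace as the source of the second direction.

In their working model the predictors are normal within genders with a common covariance, so $\mathcal J$ is the discriminant line. Suppose that $\mathcal P$ is a different line and that gender is informative given $X$. Corollary 4.2 shows that the marginal dimension must then be two, whatever the two link functions are. By contrast, the continuous variable in (2) gives marginal dimension one.

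## 5. General $W$ and finite samples

### 5.1. Beyond finitely many levels

CCL suggested extending partial dimension reduction to many-valued or continuous $W$. In the normal model with common covariance, infinitely many levels are not by themselves enough to permit blending.

**PROPOSITION 5.1.** *Let $W$ be any random vector, and suppose that $X\mid W\sim N(\mu(W),\Sigma)$ with $\Sigma$ nonsingular. If $k\ge1$, then some linear combination of the coordinates of $\mu(W)$ has a Lebesgue density that is positive almost everywhere on $\mathbb R$.*

In this model, therefore, $\mathcal M=(\mathcal M\cap\mathcal J)+(\mathcal M\cap\mathcal P)$ for every response whenever $\mu(W)$ is bounded or the law of $W$ has even one atom. Counts and zero-inflated measurements are included. Example (2) belongs to the model, so the exception does occur.

### 5.2. Large sample detection of blending

The preceding results are exact population statements. An example shows how much data is needed to see them. Let $X\sim N(0,I_2)$, let $Y$ be binary, and let $Q_\theta$ be the law of $(X,Y)$ with

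$$
\Pr(Y=1\mid X)=\Phi(X_2+\theta X_1),\qquad 0<\theta<1.
$$

A continuous $W$ produces $Q_\theta$ with $\mathcal J$ and $\mathcal P$ equal to the first and second axes. Indeed, take $W$ as in (2) and let $Y$ indicate that $X_2+\theta W+(1-\theta^2)^{1/2}\varepsilon_2>0$.

Let $\mathcal R_C$ be the set of laws of $(X,Y)$, with $X\sim N(0,I_2)$ and $Y$ binary, arising from regressions with $C$ levels in which $\mathcal J$ is contained in the first axis and $\mathcal P$ in the second.

**PROPOSITION 5.2.** *Fix $C$ and let $\theta_n\to0$. Given $n$ iid observations of $(X,Y)$, there are tests between $\mathcal R_C$ and $Q_{\theta_n}$ whose error probabilities tend to zero, uniformly over $\mathcal R_C$, if and only if $n\theta_n^{2C}\to\infty$.*

In this example, an omitted variable with $C$ levels can imitate a rotation of order $n^{-1/(2C)}$, and this order is sharp.

## 6. Discussion

Under full support, (5) describes the configurations of regular regressions, and (6) describes the triples attainable by arbitrary regressions with a given number of levels. Both show that the geometry of the normal omitted variable formula does not carry over to categorical predictors.

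The support assumption cannot simply be dropped. Let $X$ be uniform on the unit square, let $W$ be an independent fair choice from $\{1,2\}$, and let $\Pr(Y=1\mid X,W=w)=X_w$. The conditional subspaces are the axes and the marginal subspace is the diagonal.

We have not determined the minimum number of levels when the individual conditional subspaces are prescribed; Proposition 3.2 locates it only to within three for regular regressions. Nor have we studied estimation under (5). When $\mathcal J$ and the $\mathcal S_w$ are lines, (5) reduces the search for $\mathcal M$ to a selection among finitely many spans, which may be useful in two-stage methods such as that of Hung, Liu and Lu (2016).

## APPENDIX

**LEMMA A.1.** *Let $q_1,\dots,q_r$, with $r\ge1$, be real polynomials on $\mathbb R^m$, no two differing by a constant. If $g_1,\dots,g_r$ are nonzero complex polynomials, then $\sum_l g_le^{q_l}$ is not identically zero.*

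PROOF. Restrict to a line on which no $g_l$ vanishes identically and no difference $q_l-q_{l'}$ is constant. At infinity along this line, one term dominates all the others. □

**LEMMA A.2.** *Let $\mathcal J,\mathcal T_0,\dots,\mathcal T_m$, with $m\ge1$, be subspaces of $\mathbb R^p$. For each $j$, let $G_j$ be a bounded measurable function of $\Pi_{\mathcal T_j}x$, and let $\alpha_j$ be a real measurable function of $\Pi_{\mathcal J}x$. Suppose that $\sum_{j=0}^m\alpha_jG_j=0$ almost everywhere, and let*

$$
h\perp(\mathcal T_0\cap\mathcal J)+\sum_{j=1}^m(\mathcal T_0\cap\mathcal T_j).
$$

*Then, for almost every $x$ with $\alpha_0(x)\neq0$:*

(i) *the function $f_x(t)=G_0(x+th)$ is a trigonometric polynomial;*

(ii) *$f_x$ is constant if every $\alpha_j$ is a finite linear combination of functions $e^q$, with $q$ a real polynomial of degree at most two.*

PROOF. *Reduction to a functional equation.* Since $(\mathcal T_0\cap\mathcal J)^\perp=\mathcal T_0^\perp+\mathcal J^\perp$, there is $u\in\mathcal J^\perp$ with $u-h\in\mathcal T_0^\perp$. Likewise there are $v_j\in\mathcal T_j^\perp$ with $v_j-h\in\mathcal T_0^\perp$.

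For $s\in\mathbb R^m$, put $Vs=\sum_js_jv_j$ and $\sigma(s)=\sum_js_j$. At the point $x+Vs+tu$, the hypothesis reads

$$
\alpha_0(x+Vs)\,f_x(t+\sigma(s))=-\sum_{j=1}^m\alpha_j(x+Vs)\,G_j(x+Vs+tu). \tag{7}
$$

The weights do not involve $t$, and $G_j(x+Vs+tu)$ does not involve $s_j$.

*Counting translates.* Let $N=m+1$ and

$$
\Gamma=\{(n_1,\,n_2N,\,\dots,\,n_mN^{m-1}):\ n_j\in\{0,\dots,N-1\}\}.
$$

The map $\sigma$ is a bijection from $\Gamma$ onto $\{0,\dots,N^m-1\}$.

Let $E=\{\alpha_0\ne0\}$. Translation is continuous in $L^1_{\rm loc}$. Applying this to the indicator of $E$ gives a sequence $\delta_l\downarrow0$ such that, for almost every $x\in E$, we have $x+\delta_lV\Gamma\subset E$ for all large $l$. By Fubini's theorem, for almost every $x$, equation (7) holds for almost every $t$ at every $s\in\bigcup_l\delta_l\Gamma$, and it also holds for almost every $(s,t)$. Fix an $x\in E$ with all these properties.

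As $s$ ranges over $\delta_l\Gamma$, at most $N^{m-1}$ different functions $t\mapsto G_j(x+Vs+tu)$ occur for each $j$. For large $l$, (7) therefore places the $N^m$ translates $f_x(\cdot+\nu\delta_l)$, $0\le\nu<N^m$, in a subspace of $L^\infty(\mathbb R)$ of dimension at most

$$
mN^{m-1}<N^m.
$$

These translates are linearly dependent. This is a form of Popoviciu's equation [see Almira (2016)], which we solve directly.

Taking Fourier transforms of tempered distributions gives $R_l(e^{\mathrm i\delta_l\xi})\hat f_x=0$, where $R_l$ is a nonzero polynomial of degree less than $N^m$. If the support of $\hat f_x$ contained $N^m$ points, they would yield $N^m$ distinct roots of $R_l$ for large $l$. So the support is finite, and $f_x$ is a finite sum of polynomials times $e^{\mathrm i\xi t}$. Since $f_x$ is bounded, the polynomials are constants. This proves (i).

*Excluding nonzero frequencies.* Under the hypothesis of (ii), the right side of (7) is a finite sum of terms $e^{q(s)}g(s,t)$. Here $q$ has degree at most two, and $g$ is bounded and free of some variable $s_j$. Such a term is annihilated, as a distribution, by

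$$
L=\frac{\partial}{\partial s_j}-\frac{\partial q}{\partial s_j}.
$$

The commutator of two operators $L,L'$ of this form is a scalar. Hence $L^rU=0$ implies

$$
L^{r+1}L'U=L'L^{r+1}U+(r+1)[L,L']L^rU=0.
$$

After one term has been annihilated, each remaining term is thus still annihilated by a power of its own operator. Proceeding term by term, we obtain a product $\mathcal L$ of such operators that annihilates the right side of (7). Since $\mathcal L$ does not involve $t$, for every frequency $\xi$ of $f_x$ we have

$$
\mathcal L\{\alpha_0(x+Vs)e^{\mathrm i\xi\sigma(s)}\}=0. \tag{8}
$$

Write $\alpha_0(x+Vs)=\sum_l\kappa_le^{q_l(s)}$, where the $\kappa_l$ are nonzero and no two $q_l$ differ by a constant. The sum is nonempty because $\alpha_0(x)\ne0$. For a polynomial $g$, each factor of $\mathcal L$ maps $g\,e^{q_l+\mathrm i\xi\sigma}$ to

$$
\{\partial g/\partial s_j+(\lambda+\mathrm i\xi)g\}\,e^{q_l+\mathrm i\xi\sigma},
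$$

where $\lambda$ is a real affine function. If $\xi\ne0$ and $g\ne0$, the polynomial in braces is nonzero, by comparison of degrees. Then (8) contradicts Lemma A.1. So zero is the only possible frequency. □

**PROOF OF PROPOSITION 3.1.** Write (3) as $-F_0+\sum_wa_wF_w=0$. All the coefficients are nonzero almost everywhere. Lemma A.2(i), with $F_j(y|\cdot)$ in the role of $G_0$, gives the second assertion.

Under (a), the trigonometric polynomials are constant for almost every $x$. Under (b), write $a_w=e^{q_w}/D$ with $q_w=\log(a_w/a_1)$ and $D=\sum_we^{q_w}$. After multiplying the equation by $D$, Lemma A.2(ii) gives the same conclusion.

In both cases $F_j(y|\cdot)$ is invariant along $h$ for every $y$, so $h\perp\mathcal S_j$. Thus $\mathcal S_j$ is contained in the right side of (5). The reverse inclusion is trivial. □

**PROOF OF PROPOSITION 3.2.** Choose distinct positive numbers $\lambda_j$ and $\lambda_{jl}$, for $0\le j\le m$ and $j<l\le m$. Put

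$$
g_j=\exp(-\lambda_j\|\Pi_{\mathcal S_j\cap\mathcal J}x\|^2),\qquad
g_{jl}=-g_{lj}=\exp(-\lambda_{jl}\|\Pi_{\mathcal S_j\cap\mathcal S_l}x\|^2),
$$

and $G_j=g_j+\sum_{l\ne j}g_{jl}$. By Lemma A.1, the derivative of $G_j$ along $v$ vanishes identically if and only if $v$ is orthogonal to every intersection appearing in $G_j$. By (5), the space of $G_j$ is $\mathcal S_j$. Moreover

$$
U=\sum_{j=0}^mG_j=\sum_{j=0}^mg_j
$$

is a function of $\Pi_{\mathcal J}x$.

Let $C=m+3$ and $Z=\exp(-\|\Pi_{\mathcal J}x\|^2)$. Take $X\sim N(0,I_p)$ and, for small $\epsilon>0$, the following probabilities.

| Level | $C\,a_w(x)$ | $\Pr(Y=1\mid x,w)$ |
|---|---|---|
| $w\le m$ | $1$ | $1/2+\epsilon G_w$ |
| $m+1$ | $1-2\epsilon U+\epsilon Z$ | $3/4$ |
| $m+2$ | $1+2\epsilon U+\epsilon Z$ | $1/4$ |
| $m+3$ | $1-2\epsilon Z$ | $1/2$ |

The $a_w$ are positive, sum to one and have space $\mathcal J$. The conditional subspaces are as stated, and

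$$
\Pr(Y=1\mid x)=\frac12+\frac{\epsilon}{C}\Big(\sum_{w=1}^mG_w-U\Big)=\frac12-\frac{\epsilon}{C}G_0
$$

has space $\mathcal S_0$. All these functions converge along lines, so (a) holds. If $\mathcal J=\{0\}$, then $U$ is constant, and the first $m$ levels with $a_w=1/m$ suffice. □

**PROOF OF PROPOSITION 3.3.** The case $C=1$ is trivial, so let $C\geq2$. For $j=w$, (5) becomes $\mathcal S_w=\mathcal S_w\cap\mathcal M$. Hence $\mathcal P\subseteq\mathcal M$.

Let $v\perp\mathcal M$. All of $F_0,\dots,F_C$ are invariant under translation by $v$, so (3) gives

$$
\sum_{w=1}^C\alpha_w(x)F_w(y|x)=0,\qquad\alpha_w(x)=a_w(x+v)-a_w(x).
$$

Suppose that $E=\{\alpha_w\ne0\}$ has positive measure for some $w$. Lemma A.2 applies with $\mathcal T_0=\mathcal S_w$ and arbitrary $h$. Under (b), we first multiply the equation by $D(x)D(x+v)$. Regularity then shows that $t\mapsto F_w(y|x+th)$ is constant for almost every $x\in E$.

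Let $B$ be the set of $x$ for which this function is not constant. Membership in $B$ depends only on $\Pi_{\mathcal S_w}x$, and membership in $E$ only on $\Pi_{\mathcal J}x$. Since $\mathcal S_w\cap\mathcal J=\{0\}$, these projections form separate blocks of a linear coordinate system. As $B\cap E$ is null and $E$ is not, $B$ is null. This holds for all $y$ and $h$, which contradicts $\mathcal S_w\ne\{0\}$.

So every $a_w$ is invariant under $\mathcal M^\perp$, that is, $\mathcal J\subseteq\mathcal M$. Together with (1), this proves the result. □

**PROOF OF PROPOSITION 4.1.** The necessity of (1) is immediate from (3), so assume (1).

*Coordinates.* We use the classical normal form for three subspaces. Let $\mathcal N_0=\mathcal M\cap\mathcal J\cap\mathcal P$. Let $\mathcal N_1,\mathcal N_2,\mathcal N_3$ be complements of $\mathcal N_0$ in $\mathcal M\cap\mathcal J$, $\mathcal M\cap\mathcal P$ and $\mathcal J\cap\mathcal P$, respectively. Let $\mathcal N_4$ be a complement of $\mathcal J\cap(\mathcal M+\mathcal P)$ in $\mathcal J$, and $\mathcal N_5$ a complement of $\mathcal P\cap(\mathcal M+\mathcal J)$ in $\mathcal P$. Extend a basis of $(\mathcal M\cap\mathcal J)+(\mathcal M\cap\mathcal P)$ to a basis of $\mathcal M$ by vectors $\eta_l+\beta_l$, $l=1,\dots,k$, with $\eta_l\in\mathcal J$ and $\beta_l\in\mathcal P$.

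The $\eta_l$ and a basis of $\mathcal N_1$ form a basis of $(\mathcal M+\mathcal P)/\mathcal P$. Adding a basis of $\mathcal N_4$ gives a basis of $(\mathcal J+\mathcal P)/\mathcal P\cong\mathcal J/(\mathcal J\cap\mathcal P)$. The symmetric statement holds for the $\beta_l$, $\mathcal N_2$ and $\mathcal N_5$. Hence all these vectors, with bases of $\mathcal N_0$ and $\mathcal N_3$, form a basis of $\mathcal J+\mathcal P$.

Let $z_j$ collect the inner products of $x$ with the basis of $\mathcal N_j$, and put $s_l=\eta_l'x$ and $t_l=\beta_l'x$. These are separate blocks of coordinates, some possibly absent, and the three spaces correspond to

$$
\mathcal J:\ (z_0,z_3,z_1,s,z_4),\qquad
\mathcal P:\ (z_0,z_3,z_2,t,z_5),\qquad
\mathcal M:\ (z_0,z_1,z_2,s+t). \tag{9}
$$

The block $z_4$ is present exactly when $e_J=1$, and $z_5$ exactly when $e_P=1$. Also, $\rho=1$ exactly when $z_1$ and $s$ are both absent.

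*Lower bound.* Put $a=(a_1,\dots,a_C)'$ and $F=(F_1,\dots,F_C)'$. Fix $(z_0,z_3)$ outside a null set, so that (3) holds almost everywhere in the other variables for all rational $y$ and for $y=\infty$.

Convolve the resulting sections with a standard normal density in the other variables. This leaves their directions of invariance unchanged, because the Fourier transform of the kernel has no zeros. The sections of $a$ and $F$ involve disjoint variables, so the smoothed functions satisfy, everywhere,

$$
\tilde F_0(y|z_1,z_2,s+t)=\tilde a(z_1,s,z_4)'\,\tilde F(y|z_2,t,z_5). \tag{10}
$$

Let $\mathcal A,\mathcal B\subseteq\mathbb R^C$ be the spans of the values of $\tilde a$ and of $\tilde F$. Let $\mathcal V$ be the span of the functions $(z_1,s)\mapsto\tilde F_0(y|z_1,z_2,s+t)$ as $y,z_2,t$ vary. By (10), $r=\dim\mathcal V$ is the rank of the inner product on $\mathcal A\times\mathcal B$. Therefore

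$$
C=r+\dim(\mathcal A\cap\mathcal B^\perp)+\dim\mathcal A^\perp. \tag{11}
$$

The left side of (10) involves neither $z_4$ nor $z_5$. If $\tilde a$ depends on $z_4$, a difference of two of its values is thus a nonzero vector in $\mathcal A\cap\mathcal B^\perp$. Similarly, if $\tilde F$ depends on $z_5$, then $\mathcal A^\perp\ne\{0\}$.

Taking $y=\infty$ shows that $\mathcal V$ contains the constants. So $r\ge1$, and $r\ge2$ if $\tilde F_0$ depends on $z_1$.

Translations in $s$ map $\mathcal V$ to itself and preserve the supremum norm. They form a bounded, continuous, commutative group of operators on a finite-dimensional space, and are therefore simultaneously diagonalizable over $\mathbb C$. Thus the complexification of $\mathcal V$ has a basis of functions $g(z_1)e^{\mathrm i\xi's}$ with $\xi\in\mathbb R^k$. The set of frequencies contains zero, and it is symmetric because $\mathcal V$ is real. If it spans a space of dimension $k'$, then $r\ge2k'+1$. Moreover, $\tilde F_0$ is invariant under shifts of $s$ orthogonal to that space.

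We now take the three cases of (6) in turn. In the last two, $\mathcal J\ne\{0\}$ forces $C\ge2$.

1. If $z_0$ and $z_3$ are absent, no variable has been fixed. Then $k'=k$ and $r\ge\rho$, and (11) gives $C\ge\rho+e_J+e_P$.
2. If $z_0$ is absent and $z_3$ is present, fixing $z_3$ does not affect $F_0$, so again $r\ge\rho$. If $e_J=1$, the section of $a$ depends on $z_4$ for a set of $z_3$ of positive measure. Choosing $z_3$ there gives $C\ge\rho+e_J$. A separate choice gives $C\ge\rho+e_P$.
3. If $z_0$ is present and $k\ge1$, we can choose $z_0$ so that $k'\ge1$. Then $C\ge3$.

*Construction.* Let $g(z)=1+\exp(-\|z\|^2)$ for any block $z$; this is a constant if the block is absent. Let $o_1,\dots,o_{C-1}$ be orthonormal vectors in $\mathbb R^C$ orthogonal to the vector $\mathbf 1$ of ones. Given $C-1$ pairs $(\phi_l,\psi_l)$ of bounded functions, put

$$
a=\frac{\mathbf 1}{C}+\epsilon\sum_l\phi_lo_l,\qquad
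b=\Big\{\frac12+\epsilon^2g(z_2)\Big\}\mathbf 1+\epsilon\sum_l\psi_lo_l.
$$

For small $\epsilon>0$, taking $X\sim N(0,I_p)$ and $\Pr(Y=1\mid x,w)=b_w(x)$ defines a regression with full support. Its joining subspace is the space of $\{\phi_l\}$, and its partial subspace is the space of $\{g(z_2),\psi_l\}$. Its marginal subspace is the space of

$$
a'b=\frac12+\epsilon^2\Big\{g(z_2)+\sum_l\phi_l\psi_l\Big\}.
$$

Pairs $(0,0)$ may be added freely, so it suffices to supply $C^*-1$ pairs.

The spaces below can be read off from three rules for bounded smooth functions. First, a nonzero compactly supported function of a block depends on every direction in that block. Second, the space of a sum of functions with disjoint supports is the sum of their spaces. Third, the same holds for a sum or product of nonzero functions of separate blocks. For the third rule, invariance along a direction forces each constituent $G$ to satisfy $\partial G=\lambda$ in a sum, or $\partial G=\lambda G$ in a product, along its part of that direction. Boundedness then gives $\lambda=0$.

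Let $\chi_1,\chi_2,\dots$ denote nonzero smooth functions with disjoint compact supports. In the first two cases of (6), start with $\rho-1$ pairs. Use none if $\rho=1$, and use $(g(z_1),1)$ if $\rho=2$. If $k\ge1$, use

$$
(g(z_1)\cos s_l,\ \cos t_l),\qquad(-g(z_1)\sin s_l,\ \sin t_l),\qquad l=1,\dots,k,
$$

whose products sum to $g(z_1)\sum_l\cos(s_l+t_l)$.

1. In the first case, add $(g(z_4),0)$ if $e_J=1$, and add $(0,g(z_5))$ if $e_P=1$.
2. In the second case, if $\rho\ge2$ and $e_J=e_P=0$, replace $(\phi_1,\psi_1)$ by $(g(z_3)\phi_1,\ \psi_1/g(z_3))$. Otherwise add the single pair $(\chi_1(z_3)g(z_4),\ \chi_2(z_3)g(z_5))$, whose product is zero.
3. In the third case, let $\chi_j=\chi_j(z_0)$ and use

$$
\phi_1=\chi_1g(z_1)+\chi_2g(z_3,z_4)+\sum_{l=1}^k\chi_{3+l}\cos s_l,
$$

$$
\psi_1=\chi_1+\chi_3g(z_3,z_5)+\sum_{l=1}^k\chi_{3+l}\cos t_l.
$$

If $k\ge1$ in this third case, also use $\phi_2=-\sum_l\chi_{3+l}\sin s_l$ and $\psi_2=\sum_l\chi_{3+l}\sin t_l$. The products sum to $\chi_1^2g(z_1)+\sum_l\chi_{3+l}^2\cos(s_l+t_l)$.

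In every case there are $C^*-1$ pairs, and the three spaces are those in (9). □

**PROOF OF COROLLARY 4.2.** By (6), $C^*\le2$ implies $k=0$. Now let $\mathcal J\ne\{0\}$ and $\mathcal J\cap\mathcal P=\{0\}$.

If $\rho=2$, then $e_J=e_P=0$. Only the blocks $z_1$ and $z_2$ can be present in (9), so $\mathcal M=\mathcal J+\mathcal P$.

If $\rho=1$, consider $F_0-F_2=a_1(F_1-F_2)$. Both differences are functions of $\Pi_{\mathcal P}x$, while $a_1$ is a nonconstant function of a separate block. Hence $F_1=F_2$ almost everywhere for each $y$, and $Y$ is independent of $W$ given $X$. □

**PROOF OF PROPOSITION 5.1.** The law of $(X,W)$ is equivalent to the product of Lebesgue measure and the law of $W$, so the three subspaces exist as in Section 2. Let $\nu_x$ be the conditional law of $W$ given $X=x$, as given by Bayes' formula. It is continuous in $x$ and equivalent to the law of $W$. Write $F(y|x,w)$ for the conditional distribution function of $Y$.

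If $k\ge1$, there is $h$ orthogonal to $\mathcal M\cap\mathcal J$ and $\mathcal M\cap\mathcal P$ but not to $\mathcal M$. As in Lemma A.2, choose $u\perp\mathcal J$ and $v\perp\mathcal P$ with $u-h$ and $v-h$ in $\mathcal M^\perp$. By Fubini's theorem, we can fix $y$ and $x$ such that $f(t)=F_0(y|x+th)$ is nonconstant and the analogue of (3) holds at $x+sv+tu$ for almost every $(s,t)$.

Put $\zeta(w)=v'\Sigma^{-1}\mu(w)$ and $D(s)=\int e^{s\zeta}\,d\nu_x$. Bayes' formula shows that $D$ is finite on $\mathbb R$ and that

$$
d\nu_{x+sv+tu}=d\nu_{x+sv}=e^{s\zeta}\,d\nu_x/D(s).
$$

Thus, for almost every $(s,t)$,

$$
f(s+t)D(s)=N_t(s),\qquad N_t(s)=\int e^{s\zeta(w)}F(y|x+tu,w)\,\nu_x(dw).
$$

The functions $D$ and $N_t$ are entire, and $|N_t(z)|\le D(\operatorname{Re}z)$.

For almost every $t$, the meromorphic function $N_t(\cdot-t)/D(\cdot-t)$ agrees with $f$ almost everywhere on $\mathbb R$. These functions therefore coincide, and we denote their common value by $f$. A pole at $z$ would require $D(z-t)=0$ for almost every $t$, which is impossible. So $f$ is entire, and by continuity

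$$
|f(t+z)|\,|D(z)|\le D(\operatorname{Re}z),\qquad t\in\mathbb R,\ z\in\mathbb C. \tag{12}
$$

Let $B(\tau)=\sup_{t\in\mathbb R}|f(t+\mathrm i\tau)|$. The zeros of $D$ are countable, so some vertical line contains none of them. Applying (12) on that line shows that $B$ is locally bounded. By Hadamard's three lines theorem, $\log B$ is convex. It is even because $f$ is real on $\mathbb R$, and it is unbounded above by Liouville's theorem. Hence $B(\tau)\ge ce^{\delta|\tau|}$ for some $c,\delta>0$.

Taking $z=\mathrm i\tau$ in (12) now gives $|D(\mathrm i\tau)|\le c^{-1}e^{-\delta|\tau|}$. But $D(\mathrm i\tau)$ is the characteristic function of $\zeta$ under $\nu_x$. By Fourier inversion, $\zeta$ has a real analytic density under $\nu_x$, and such a density has only isolated zeros. Since $\nu_x$ is equivalent to the law of $W$, the law of $\zeta(W)$ is equivalent to Lebesgue measure. □

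**PROOF OF PROPOSITION 5.2.** The test uses a rank bound, as in Kasahara and Shimotsu (2014). The lower bound matches Taylor terms, a device familiar from finite mixtures [see Wu and Yang (2020)]. Below, $K$ denotes constants depending only on $C$, and $\theta=\theta_n$.

*A consistent test.* The derivatives $\Phi^{(1)},\dots,\Phi^{(C)}$ are bounded and linearly independent. So they have linear combinations $g_1,\dots,g_C$ such that $\mathrm E\{\Phi^{(j)}(X_2)g_l(X_2)\}$ is one for $j=l$ and zero otherwise. Let $H_j$ be the monic Hermite polynomials for the standard normal law, and define the $C\times C$ matrix

$$
A_{jl}=\mathrm E\{Y H_j(X_1)g_l(X_2)\},\qquad 1\le j,l\le C.
$$

Under $\mathcal R_C$, we have $\Pr(Y=1\mid x)=\sum_wa_w(x_1)b_w(x_2)$, and so

$$
A_{jl}=\sum_{w=1}^C\mathrm E\{H_j(X_1)a_w(X_1)\}\,\mathrm E\{g_l(X_2)b_w(X_2)\}.
$$

The first factors sum to zero over $w$, so $A$ has rank at most $C-1$.

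Under $Q_\theta$, Gaussian integration by parts gives

$$
A_{jl}=\theta^j\,\mathrm E\{\Phi^{(j)}(X_2+\theta X_1)g_l(X_2)\}.
$$

Thus $A=\operatorname{diag}(\theta,\dots,\theta^C)\{I+o(1)\}$, whose smallest singular value is eventually at least $\theta^C/2$.

The sample version $\hat A$ satisfies $\mathrm E\|\hat A-A\|^2\le K/n$ under all these laws. The test that compares its smallest singular value with $\theta^C/4$ therefore has error probabilities at most $K/(n\theta^{2C})$.

*A close member of $\mathcal R_C$.* Let $R=\log(1/\theta)$. Given $X=x$, let $W-1$ be binomial with $C-1$ trials and success probability

$$
\tfrac12+\tfrac14\max\{-1,\min(1,x_1/R)\}.
$$

The binomial probabilities span the polynomials of degree less than $C$ in the success probability. So there are constants $\kappa_{jw}$, depending only on $C$, such that $(x_1/R)^j=\sum_w\kappa_{jw}a_w(x_1)$ for $j<C$ and $|x_1|\le R$. Put

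$$
b_w(x_2)=\Phi(x_2)+\mathbf 1\{|x_2|\le R\}\sum_{j=1}^{C-1}\kappa_{jw}\frac{(\theta R)^j}{j!}\Phi^{(j)}(x_2).
$$

With $\omega=\Phi(1-\Phi)$, the bound for Mills' ratio gives

$$
|\Phi^{(j)}(z)|\le K(1+|z|)^j\omega(z),\qquad1\le j\le C. \tag{13}
$$

Since $\theta R^2\to0$, each $b_w$ lies in $[0,1]$ for small $\theta$. This defines a member of $\mathcal R_C$.

On the square $[-R,R]^2$, its success probability $c=\sum_wa_wb_w$ is the Taylor polynomial of degree $C-1$, in $\theta x_1$, of $q=\Phi(x_2+\theta x_1)$. By (13), $|(\log\omega)'(z)|\le K(1+|z|)$. For small $\theta$, $\omega$ thus changes by at most a factor of two between $x_2$ and $x_2+\theta x_1$. Taylor's theorem and (13) give, on the square,

$$
\frac{(c-q)^2}{q(1-q)}\le K\theta^{2C}(1+\|x\|)^{4C}.
$$

The left side bounds the squared Hellinger distance between the two conditional laws of $Y$. The complement of the square has probability $O(e^{-R^2/2})=o(\theta^{2C})$. So the squared Hellinger distance between the two laws of $(X,Y)$ is at most $K\theta^{2C}$.

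If $n\theta_n^{2C}$ is bounded along a subsequence, the Hellinger affinity of the $n$-fold products stays bounded away from zero along it. The same is then true of the sum of the error probabilities of any test. □
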